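\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}_p}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Steady-State Modeling of Nonlinear Diffusively-Coupled Networks with Nearly Minimal Experiment Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering the edge weights of a diffusively-coupled network of $n$ agents takes order $n$ steady-state experiments. We ask how many are needed to find a network whose coupling potential matches the true one within relative error $\e$ at every output vector, of any amplitude. We assume known, strictly monotone agents, all actuated and measured, and a connected graph with weights in $[1/W,W]$. The edges share a known, odd, monotone, locally Lipschitz coupling with positive slope at the origin. For every such coupling, and all $\e$ below an absolute constant, we determine the number of adaptive randomized experiments up to a power of $\log(nW/\e)$. It is $\min\{n,\e^{-2}\}$ for the couplings $x$ and $\tanh x$, $\min\{n,\e^{-4}\}$ for $x+x^3$, and $n$ for $\sinh x$. For fixed small $\e$ and polynomial $W$, it is polylogarithmic in $n$ if the potential satisfies a doubling condition, and linear otherwise. The lower bound allows exact measurements and inputs of any size.
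\end{abstract}

\section{Introduction}
Multi-agent networks with diffusive coupling describe electrical circuits, mechanical lattices and many coordination protocols. When the agents and the couplings are passive, their steady-states minimize a convex potential, in which the interaction graph appears through a sum over the edges \cite{BZA}. The graph is often unknown, and a natural way to learn it is to apply constant inputs and record where the outputs settle \cite{Timme}. Each experiment requires waiting for the physical system, so it is important to know how few are enough.

Sharf and Zelazo \cite{SZ} identify the weights of a nonlinear network from at most $n+1$ experiments by linearizing the steady-state equation. They also give a lower bound of $n-1$ measurements. Their reduction represents an arbitrary positive-definite matrix by a Laplacian, which in general requires weights of both signs. Related measurement counts are known for electrical grids \cite{Rin,LWL}, and the choice of measured nodes in nonlinear networks is studied in \cite{VH}. All of these works aim to recover individual edges. If the weights are positive and only the quadratic form of the Laplacian is wanted, much less is needed. Jambulapati \emph{et al.} \cite{JSS,JLM} approximate it within $1\pm\e$ using $\mathrm{poly}(\log n/\e)$ products with the Laplacian or its pseudoinverse, for polynomially bounded weights. This is the closest earlier result to ours.

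That guarantee concerns linear networks. Two nonlinear networks can have nearly equal linearizations and very different potentials, as we show in Section~\ref{sec.prob}. It is therefore unclear whether the global behavior of a nonlinear network can be learned from $o(n)$ experiments.

We show that the answer is governed by the growth of the coupling $g$. Put $G(x)=\int_0^x g$, and for $0<\e\le1$ define
\begin{equation}\label{eq.Q}
Q_G(\e)=\sup_{x>0,\ 1\le\lambda\le1/\e}\ \frac{G(\lambda x)}{\e^2\lambda^2G(x)}\ \in[\e^{-2},\infty].
\end{equation}
Under the assumptions of Section~\ref{sec.prob}, we prove the following.
\begin{itemize}
\item[i)] If $\sup_{x>0}G(2x)/G(x)<\infty$, then $Q_G(\e)$ experiments, times a power of $\log(nW/\e)$, determine the potential everywhere within $1\pm\e$. The graph may be dense and poorly connected.
\item[ii)] For every coupling and all small $\e$, any randomized adaptive algorithm needs $\frac1{32}\min\{n,Q_G(C_0\e)\}$ experiments, where $C_0$ is an absolute constant.
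\item[iii)] The bounds match up to logarithmic factors. In particular, the linear experiment count of \cite{SZ} is of optimal order at fixed small accuracy exactly when the doubling condition in i) fails, provided $W$ is polynomial in $n$.
\end{itemize}

Several ingredients come from graph algorithms. We use matrix multiplicative weights \cite{AK} and gradual removal of a regularizer \cite{LMP,KLM,JSS}. Approximating well-connected pieces separately is the strategy of \cite{ST}. Our decomposition adapts the exponential potential of \cite{HRG}, ball growing \cite{Awe}, and the bottom-up partitions of \cite{LRW}. The new parts are a decomposition that can be accessed with few experiments, a nonlinear error estimate with the sharp dependence on $G$, and the matching lower bound.

Section~\ref{sec.pre} collects background, and Section~\ref{sec.prob} states the problem. Section~\ref{sec.alg} gives the algorithm, whose requirements are discussed in Section~\ref{sec.rob}. Section~\ref{sec.low} proves the lower bound, and Section~\ref{sec.ex} evaluates the bounds for common couplings.

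\paragraph*{Notation}
Let $\V=\{1,\dots,n\}$, $n\ge2$. A \emph{weight matrix} is a symmetric, entrywise nonnegative matrix with zero diagonal, and $L_A$ is the Laplacian of the weight matrix $A$. For $S,T\subseteq\V$, the corresponding submatrix is $A[S,T]$ and the sum of its entries is $A(S,T)$. Similarly, $d(S)=\sum_{v\in S}d_v$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\langle X,Y\rangle=\tr XY$. The all-ones vector is $\one$, and $\mathrm e_i$ are the standard basis vectors.

\section{Preliminaries}\label{sec.pre}
\subsection{Steady-States and Potentials}
Agent $i$ has a scalar output $y_i$ and receives the input $w_i-\sum_jA_{ij}g(y_i-y_j)$, where $w$ is exogenous. Let $a_i(y_i)$ be the constant input that holds the agent at output $y_i$. The steady-states of the network solve $w=\Psi_A(y)$, where \cite{SZ}
\begin{equation}\label{eq.ss}
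\Psi_A(y)_i=a_i(y_i)+\sum_jA_{ij}\,g(y_i-y_j).
\end{equation}
For an even function $F$, write
\[
E_A^F(y)=\sum_{i<j}A_{ij}F(y_i-y_j).
\]
The \emph{coupling potential} is $E_A=E_A^G$. For odd $g$, the map $\Psi_A$ is the gradient of $\sum_i\int_0^{y_i}a_i+E_A(y)$.

\subsection{Tools from Probability and Convex Geometry}
Besides standard measure theory and Hoeffding's inequality, we use four facts. Below, $\xi,\xi_1,\xi_2,\dots$ are independent vectors of uniform random signs, and $v$ is a fixed vector.
\begin{itemize}
\item[T1)] (Golden--Thompson) For symmetric $X,Y$, we have $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\item[T2)] \cite{Ach} For $0<\zeta<1$, the average $k^{-1}\sum_{l\le k}(\xi_l^\top v)^2$ is within $\zeta\|v\|^2$ of $\|v\|^2$ with probability at least $1-2e^{-k\zeta^2/12}$.
\item[T3)] (Khintchine) $\mathbb E|\xi^\top v|\ge\|v\|/2$.
\item[T4)] \cite{Vaa} A $k$-dimensional linear subspace of $\R^m$ meets $[-\frac12,\frac12]^m$ in a set of $k$-dimensional volume at least $1$.
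\end{itemize}

\section{Motivation and Problem Formulation}\label{sec.prob}
Fix a known number $W\ge2$.

\begin{assump}\label{as.1}
The functions $a_i$ are known, locally Lipschitz, strictly increasing bijections of $\R$, with $a_i(0)=0$ and $a_i'(0)\in[1/W,W]$. For every constant input $w$, the output converges to a solution of $w=\Psi_A(y)$.
\end{assump}
\begin{assump}\label{as.2}
The coupling $g$ is known, odd, nondecreasing and locally Lipschitz, with $g'(0)=1$. The unknown weight matrix $A$ has a connected graph, and its nonzero entries lie in $[1/W,W]$.
\end{assump}

The map $\Psi_A$ is then the gradient of a strictly convex, superlinear $C^1$ function, and hence a homeomorphism of $\R^n$. An \emph{experiment} chooses any $w\in\R^n$ and returns $\Psi_A^{-1}(w)$.

\begin{defn}
For $0<\e\le\frac12$, a weight matrix $\hat A$ is an \emph{$\e$-model} of $A$ if $|E_{\hat A}(y)-E_A(y)|\le\e E_A(y)$ for all $y\in\R^n$.
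\end{defn}

\begin{prob}
Find the least number $N(\e)$ of experiments with which a randomized adaptive algorithm returns an $\e$-model with probability at least $2/3$, for every admissible $A$. The rules of the algorithm may be arbitrary Borel functions.
\end{prob}

For linear $g$, an $\e$-model is a spectral approximation of the Laplacian. For strongly monotone agents and any $g$, it predicts the response to every input, with a bound that does not depend on $n$ or on the weights.

\begin{prop}\label{prop.pred}
Suppose $a_i(s)-a_i(t)\ge\mu(s-t)$ for all $i$ and $s\ge t$, where $\mu>0$. If $\hat A$ is an $\e$-model of $A$, then for every $w$,
\[
\|\Psi_{\hat A}^{-1}(w)-\Psi_A^{-1}(w)\|\le\sqrt{2\e}\,\|w\|/\mu .
\]
\end{prop}
\begin{proof}
The true steady-state $y$ minimizes the $\mu$-strongly convex function $J(y)=\sum_i\int_0^{y_i}a_i+E_A(y)-w^\top y$. The predicted one, $\hat y$, minimizes the same function with $E_{\hat A}$ in place of $E_A$. Hence
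\[
\tfrac\mu2\|\hat y-y\|^2\le J(\hat y)-J(y)\le\e\big(E_A(\hat y)+E_A(y)\big).
\]
Since $G(x)\le xg(x)$, \eqref{eq.ss} gives $\mu\|y\|^2+E_A(y)\le w^\top y$, so $E_A(y)\le\|w\|^2/(4\mu)$. In the same way, $E_A(\hat y)\le2E_{\hat A}(\hat y)\le\|w\|^2/(2\mu)$. Substituting proves the claim.
\end{proof}

A spectral approximation of the linearized network need not be a model. Take the path $1,\dots,n$ with weights $n^2$, and add the edge $\{1,n\}$ with weight $1$. By Cauchy--Schwarz, this edge changes the Laplacian quadratic form by a factor of at most $1+1/n$. Now let $g(x)=x+x^3$ and $y_i=ix$. As $x\to\infty$, the ratio of the potential of the new edge to that of the whole path tends to $(n-1)^3/n^2$. An algorithm must therefore account for edges that are negligible in the linearization.

\section{A Modeling Algorithm for Doubling Couplings}\label{sec.alg}
Define
\[
p=\sup_{x>0}\ xg(x)/G(x)\in[2,\infty].
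\]
If $p<\infty$, then $G(x)/x^p$ is nonincreasing on $(0,\infty)$. Conversely, $xg(x)\le G(2x)$. Thus $p<\infty$ is equivalent to the doubling condition. Put $\Lambda=\ln(nW/\e)$. Constants in $O(\cdot)$ may depend on $p$.

\begin{thm}\label{thm.up}
Under Assumptions~\ref{as.1} and \ref{as.2}, $N(\e)\le n$. If $p<\infty$, then also
\[
N(\e)=O\big(Q_G(\e)\,\Lambda^{3p^2+5p+10}\big).
\]
\end{thm}

Assume for now that $p<\infty$. Let $\F$ consist of the functions $F(x)=\int_0^xf$, where $f$ is odd, nondecreasing, locally Lipschitz, positive on $(0,\infty)$, and satisfies $xf(x)\le pF(x)$. It contains both $G$ and $|x|^p$. For $F\in\F$, $c\ge1$ and $0<\eta\le1$, we have $F(cx)\le c^pF(x)$, and therefore
\begin{equation}\label{eq.scale}
Q_F(\eta)\le\eta^{-p},\qquad Q_F(\eta/c)\le c^pQ_F(\eta).
\end{equation}
For the second bound, factor $\lambda\le c/\eta$ as $\lambda_1\lambda_2$ with $\lambda_1\in[1,c]$ and $\lambda_2\in[1,1/\eta]$.

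A \emph{product} with a matrix $X$ means a vector within $e^{-C\Lambda}\|x\|$ of $Xx$, for an $x$ of our choice. \emph{With high probability} means with probability at least $1-e^{-C\Lambda}$. In both cases the constant $C=C(p)$ can be made as large as needed. We will call randomized subroutines only $\Lambda^{O(1)}$ times, so a union bound covers all failures.

The plan is to measure a few submatrices of $A$ in operator norm, and to choose them so that these measurements control the nonlinear potential. We need five lemmas, which are proved in Appendices~\ref{app.lin}--\ref{app.dec}.

\subsection{Linear Measurements}
The first lemma is a form of the matrix-dictionary recovery of \cite{JSS,JLM}, where the cost is stated as a polynomial in $1/\delta$. We need the exponent $2$, and obtain it by restricting the search to a shrinking ball. The second lemma follows the approach of \cite{JSS} to inverse $M$-matrices.

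\begin{lem}\label{lem.dict}
Let $\mathcal K$ be the cone generated by at most $n^2$ known matrices $bb^\top$ of size at most $n$. Let $X\in\mathcal K$ be unknown, with $X\preceq I$, and let $\delta\in(0,1)$ satisfy $\log(1/\delta)=O(\Lambda)$. With high probability, $O(\delta^{-2}\Lambda^3)$ products with $X$ give $\hat X\in\mathcal K$ such that $\|\hat X-X\|\le\delta$.
\end{lem}

\begin{lem}\label{lem.prod}
Let $M=\diag(a_i'(0))+L_A$. For any $g$, one experiment gives $M^{-1}x$ to any prescribed relative accuracy. With high probability, after $O(\Lambda^5)$ initial experiments, each product with $M$ costs $O(\Lambda)$ experiments.
\end{lem}

A \emph{rectangle} is a pair $(S,T)$ of disjoint nonempty subsets of $\V$. Since $M[S,T]=-A[S,T]$, Lemma~\ref{lem.prod} gives products with $A[S,T]$ and its transpose for every rectangle.

\subsection{From Operator Norms to Potentials}
The next estimate is where $Q_F$ enters the upper bound.

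\begin{lem}\label{lem.block}
Let $F\in\F$, $0<\eta\le\frac12$, and $\delta^{-1}\ge\sqrt{Q_F(\eta)}\log_2(2/\eta)$. Let $(S,T)$ be a rectangle, $d\ge0$, and $\Delta\in\R^{S\times T}$. Suppose that the row or column sum of $\Delta$ at each $v$ is at most $\delta d_v$ in absolute value. Suppose also that for all $S'\subseteq S$ and $T'\subseteq T$,
\[
|\Delta(S',T')|\le\min\big\{\delta\sqrt{d(S')d(T')},\,d(S'),\,d(T')\big\}.
\]
Then for all $y\in\R^n$ and $c\in\R$,
\[
\Big|\sum_{u\in S,\,v\in T}\Delta_{uv}F(y_u-y_v)\Big|\le O(\eta)\sum_{v\in S\cup T}d_vF(y_v-c).
\]
\end{lem}

The right-hand side measures the spread of $y$ about a constant. To compare it with the potential, we divide the vertices into well-connected clusters. Put $\theta=1/(2p\ln2n)$.

\begin{lem}\label{lem.metric}
Let $H$ be a weight matrix with a connected graph, $d\in\R^n_{\ge0}$, and $K>0$. There is a pseudometric $\rho$ on $\V$ such that
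\begin{equation}\label{eq.cost}
\sum_{u<v}H_{uv}\rho(u,v)^p\le d(\V)\ln n/K,
\end{equation}
and every partition $\Pa$ into clusters of $\rho$-diameter at most $\theta$ satisfies
\begin{equation}\label{eq.poin}
\sum_{\mathcal C\in\Pa}\min_{c\in\R}\sum_{v\in\mathcal C}d_vF(y_v-c)\le30K\,E_H^F(y)
\end{equation}
for all $F\in\F$ and $y\in\R^n$.
\end{lem}

\begin{lem}\label{lem.ball}
Let $\rho$ be a pseudometric on $\V$, $U\subseteq\V$, $0<\gamma\le1$, and $r=\theta/(4\lceil2\gamma^{-1}\ln n\rceil)$. There are a partition of $\V$ into clusters of diameter at most $\theta$, and a set $U'\subseteq U$ with $|U'|\ge(1-\gamma)|U|$, such that $\rho(u,v)>r$ whenever $u\in U'$ and $v$ lies in another cluster.
\end{lem}

\subsection{The Algorithm}
We work with $A_t=A+t(\one\one^\top-I)$ for $t_0/2\le t\le W$, where $t_0=\e/(3n^{p+2}W)$. Algorithm~\ref{alg} turns a rough model $H$ of $A_t$ into an accurate one. It uses the following objects.

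\emph{Rectangles.} Given a partition $\Pa$, label its clusters by distinct strings of $B=\lceil\log_2n\rceil$ bits, and give each vertex the label of its cluster. For $U\subseteq\V$, let $\Rc(\Pa,U)$ consist of the rectangles
\[
\big(\{u\in U:\mathrm{bit}_j(u)=\beta\},\ \{v\in\V:\mathrm{bit}_j(v)\ne\beta\}\big)
\]
with $j\le B$ and $\beta\in\{0,1\}$, omitting those with an empty side.

\emph{Loads.} The load of $v$ is the total, over these rectangles, of the row or column sum of $A_t[S,T]$ at $v$. It is zero if $v$ lies in no rectangle, and at least $t$ otherwise. Hence $O(B)$ products give a \emph{load bound}, meaning a vector that lies between the load and twice the load.

\emph{Blocks.} A sweep of the algorithm builds partitions $\Pa_0,\dots,\Pa_\ell$, which need not be nested, and sets $U_0\supseteq\dots\supseteq U_\ell$. Consider a rectangle $(S,T)\in\Rc(\Pa_i,U_i)$ with $i<\ell$, defined by bit $j$. The \emph{key} of a vertex consists of the first $j-1$ bits of its $\Pa_i$-label, together with its clusters in $\Pa_{i+1},\dots,\Pa_\ell$. A \emph{block} of the rectangle consists of the vertices of $S\cap U_\ell$ and of $T$ that have a given key.

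The parameters are $\ell=\lceil\log_2(32Bn^2W/t)\rceil$, $\gamma=1/(2\ell)$, the corresponding $r$ from Lemma~\ref{lem.ball}, and $K=16Br^{-p}\ln n$. Thus $\ell=O(\Lambda)$, $1/r=O(\Lambda^3)$ and $K=O(\Lambda^{3p+2})$.

\begin{algorithm}[t]
\caption{Refinement of a Rough Model}\label{alg}
{\bf Input:} Products with $M$, a weight matrix $H$, and $t,\eta,q$.

{\bf Output:} A weight matrix $\hat A$.
\begin{algorithmic}[1]
\STATE Put $\delta=1/(\sqrt q\log_2(2/\eta))$ and $U=\V$.
\WHILE{$U\ne\emptyset$ (each pass is a \emph{sweep})}
\STATE Let $\Pa_0$ be the partition into singletons, and $U_0=U$.
\STATE Measure a load bound $d^0$ for $\Rc_0=\Rc(\Pa_0,U_0)$.
\FOR{$i=1$ to $\ell$}
\STATE Apply Lemma~\ref{lem.metric} to $H,d^{i-1},K$ to get $\rho_i$.
\STATE Apply Lemma~\ref{lem.ball} to $\rho_i,U_{i-1},\gamma$ to get $\Pa_i,U_i$.
\STATE Measure a load bound $d^i$ for $\Rc_i=\Rc(\Pa_i,U_i)$.
\ENDFOR
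\FOR{each $i<\ell$ and $(S,T)\in\Rc_i$}
\STATE\label{st.op} Estimate $\big((A_t)_{uv}/\sqrt{d^i_ud^i_v}\big)_{u\in S,v\in T}$ within $\delta/2$ in operator norm.
\STATE\label{st.deg} In every block, estimate the row or column sum of $A_t$ at each vertex $v$ within $\delta d^i_v/2$.
\ENDFOR
\STATE Remove $U_\ell$ from $U$.
\ENDWHILE
\STATE {\bf Return} any weight matrix $\hat A$ that matches all estimates within the same tolerances, and whose row and column sums on each measured rectangle are at most the corresponding load bound.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop.ref}
Suppose $E^F_{A_t}\le E^F_H\le6E^F_{A_t}$ for all $F\in\F$. Let $0<\eta\le\frac12$ with $\log(1/\eta)=O(\Lambda)$, and let $1\le q\le\eta^{-p}$. Algorithm~\ref{alg} uses $O(q\Lambda^9)$ experiments. With high probability, its output satisfies
\begin{equation}\label{eq.ref}
|E^F_{\hat A}(y)-E^F_{A_t}(y)|\le C_1\eta\Lambda^{3p+5}E^F_{A_t}(y)
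\end{equation}
for all $y$ and all $F\in\F$ with $Q_F(\eta)\le q$. Here $C_1\ge1$ depends only on $p$.
\end{prop}

\begin{proof}
\emph{The loads decay.} The graph of $H$ is connected, since $E_H^F$ is positive on nonconstant vectors. Let $i\ge1$ and $(S,T)\in\Rc_i$. Put $z_v=\rho_i(v,T)$. This function is $1$-Lipschitz for $\rho_i$, vanishes on $T$, and exceeds $r$ on $S$. The hypothesis for $F=|x|^p$ and \eqref{eq.cost} give
\[
r^pA_t(S,T)\le\sum_{u<v}H_{uv}|z_u-z_v|^p\le d^{i-1}(\V)\ln n/K.
\]
There are at most $2B$ rectangles in $\Rc_i$, so
\[
d^i(\V)\le4\sum_{(S,T)\in\Rc_i}A_t(S,T)\le\tfrac12d^{i-1}(\V).
\]
As $d^0(\V)\le16Bn^2W$, we get $d^\ell(\V)<t$. Hence $\Rc_\ell$ is empty, that is, $\Pa_\ell$ separates no vertex of $U_\ell$ from any other vertex.

\emph{The blocks partition the ordered pairs.} Let $u\in U_\ell$ and $v\ne u$. They are separated by $\Pa_0$ but not by $\Pa_\ell$. Let $i$ be the last level that separates them, and $j$ the first bit at which their $\Pa_i$-labels differ. Then $(u,v)$ belongs to a block of the rectangle with parameters $(i,j,\mathrm{bit}_j(u))$, and to no other block of the sweep. Also $|U_\ell|\ge(1-\gamma)^\ell|U|\ge|U|/2$. There are thus $O(\Lambda)$ sweeps, and their sets $U_\ell$ partition $\V$. In total there are $O(\Lambda^3)$ rectangles, and every ordered pair of distinct vertices lies in exactly one block.

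\emph{The estimates can be made.} Fix $(S,T)\in\Rc_i$. Let $L$ be the Laplacian of the bipartite graph with weights $A_t[S,T]$, and let $D=\diag(d^i_v)_{v\in S\cup T}$. The matrix $X=\frac12D^{-1/2}LD^{-1/2}$ satisfies $X\preceq I$, and lies in the cone generated by $bb^\top$ with $b=D^{-1/2}(\mathrm e_u-\mathrm e_v)$. A product with $X$ takes $O(1)$ products with $M$. Apply Lemma~\ref{lem.dict} with accuracy $\delta/4$. Then $-2\hat X[S,T]$ is the estimate required in step~\ref{st.op}.

For step~\ref{st.deg}, give each key an independent random sign, and let $x_v$ be the sign of the key of $v$. The variable $x_u\sum_{v\in T}(A_t)_{uv}x_v$ is bounded by $d^i_u$ in absolute value, and its mean is the required row sum. One product samples it for all $u$ at once. Columns are treated in the same way, summing over $S\cap U_\ell$. By Hoeffding's inequality, $O(\delta^{-2}\Lambda)$ samples suffice.

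Since $\delta^{-2}=O(q\Lambda^2)$, the number of experiments is $O(\Lambda^3\cdot\delta^{-2}\Lambda^3\cdot\Lambda)=O(q\Lambda^9)$. When all estimates succeed, $A_t$ itself is feasible in the last step, so an output exists.

\emph{The error is small.} Let $\Delta=\hat A-A_t$. On each block of $(S,T)\in\Rc_i$, it satisfies the hypotheses of Lemma~\ref{lem.block} with $d=d^i$. Indeed, step~\ref{st.deg} bounds the row and column sums, and step~\ref{st.op} gives the bound $\delta\sqrt{d(S')d(T')}$. Moreover, $\hat A(S',T')$ and $A_t(S',T')$ both lie between $0$ and $\min\{d(S'),d(T')\}$.

The blocks of one rectangle have disjoint vertex sets, and each lies in a single cluster of $\Pa_{i+1}$. Apply Lemma~\ref{lem.block} to each block, taking $c$ to be the minimizer for that cluster in \eqref{eq.poin}. Since $\rho_{i+1}$ was built from $d^i$, the errors of these blocks add up to at most
\[
O(\eta)\cdot30K\,E^F_H(y)=O(\eta K)\,E^F_{A_t}(y).
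\]
Summing over the $O(\Lambda^3)$ rectangles proves \eqref{eq.ref}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.up}]
The bound $n$ is the method of \cite{SZ}, applied at the known steady-state $y=0$. By the first part of Lemma~\ref{lem.prod}, $n$ experiments give $M^{-1}$ accurately enough to find every $A_{ij}$ within $\e/(2W)$. Setting estimates below $1/(2W)$ to zero gives an $\e$-model.

Now let $p<\infty$. Start with $t=W$ and $H=2W(\one\one^\top-I)$, so that $A_t\le H\le2A_t$ entrywise. Apply Proposition~\ref{prop.ref} with $\eta=1/(2C_1\Lambda^{3p+5})$ and $q=\eta^{-p}$. By \eqref{eq.scale}, the output has relative error at most $\frac12$ for every $F\in\F$. Therefore
\[
E^F_{A_{t/2}}\le E^F_{2\hat A}\le6E^F_{A_{t/2}},
\]
and we may repeat with $t/2$ and $H=2\hat A$. After $O(\Lambda)$ rounds, $t_0/2\le t\le t_0$.

Apply the proposition once more, with $\eta=\e/(3C_1\Lambda^{3p+5})$ and $q=Q_G(\eta)$. This gives an $(\e/3)$-model of $A_t$. By connectivity, each $|y_u-y_v|$ is at most $n$ times the largest difference across an edge. Hence $\sum_{u<v}G(y_u-y_v)\le n^{p+2}WE_A(y)$, and so $E_A\le E_{A_t}\le(1+\e/3)E_A$. The output is thus an $\e$-model of $A$. By \eqref{eq.scale}, every call has $q=O(Q_G(\e)\Lambda^{p(3p+5)})$, which gives the stated count.
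\end{proof}

\section{Robustness and Practical Considerations}\label{sec.rob}
\subsection{Precision and Computation}
For $p<\infty$, the experiments are used only to obtain products with $M^{-1}$, and $\|M^{-1}\|\le W$. The second bound of Theorem~\ref{thm.up} therefore remains valid if every measurement has an adversarial relative error of $(\e/(nW))^{C}$, for a large enough $C=C(p)$.

The optimization steps are convex programs in polynomially many variables. We treat them as solved exactly and make no claim about running time. The logarithmic factors are large, so the theorem describes scaling and does not give a competitive method for small networks.

\subsection{The Need for Randomization}
Deterministic algorithms cannot obtain the same saving, even for linear coupling.

\begin{prop}
If $g(x)=x$ and $\e<1/4$, any deterministic algorithm that always returns an $\e$-model needs more than $n/2-1$ experiments.
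\end{prop}
\begin{proof}
Run it on the complete graph with unit weights, and suppose it observes $y^1,\dots,y^k$ with $k\le n/2-1$. Let $z$ be a vertex of the polytope of points in $[-1,1]^n$ orthogonal to $\one,y^1,\dots,y^k$. At least $n/2$ of its coordinates are $\pm1$. The weights $1\pm z_iz_j/2$ have Laplacians $nI-\one\one^\top\mp zz^\top/2$, so both networks give the same observations. At $y=z$, their potentials have ratio $(n+\|z\|^2/2)/(n-\|z\|^2/2)\ge5/3$. They cannot have a common $\e$-model.
\end{proof}

\section{Experiment Complexity Bounds for the Modeling Problem}\label{sec.low}
We now show that no other choice of inputs, including large ones that exploit the nonlinearity, does substantially better. Let $C_0=2\cdot10^6$. This constant has not been optimized.

\begin{thm}\label{thm.low}
Under Assumptions~\ref{as.1} and \ref{as.2}, if $\e\le1/(2C_0)$, then
\[
N(\e)\ge\tfrac1{32}\min\{n,\,Q_G(C_0\e)\}.
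\]
This holds even for a known graph with all weights in $[1,2]$.
\end{thm}

\begin{cor}\label{cor.main}
Let $\e\le1/(2C_0)$, under the same assumptions. If $p<\infty$, then $N(\e)$ equals $\min\{n,Q_G(\e)\}$ up to a factor $O(\Lambda^{3p^2+5p+10})$. If $p=\infty$, then $n/32\le N(\e)\le n$.
\end{cor}
\begin{proof}
For $p<\infty$, combine the two theorems with \eqref{eq.scale}. For $p=\infty$, the inequality $G(\lambda x)\ge G(x)+(\lambda-1)xg(x)$ shows that $Q_G(\eta)=\infty$ for every $\eta<1$.
\end{proof}

Theorem~\ref{thm.low} rests on the following lemma. An experiment imposes at most $n$ linear equations on the weights. Which equations these are depends on the weights themselves, so a dimension count alone does not bound the success probability of a randomized algorithm.

\begin{lem}\label{lem.info}
Suppose $m\ge1$ edges have a weight vector $\nu$ uniformly distributed on $[1,2]^m$, and all other entries of $A$ are known. If an algorithm makes $N\le m/(2n)$ experiments and returns $\tilde\nu$, then $\|\tilde\nu-\nu\|<\sqrt m/100$ has probability at most $1/2$.
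\end{lem}

\begin{proof}
By fixing its random seed, we may assume that the algorithm is deterministic. We write $\Psi_\nu$ for \eqref{eq.ss}.

First add independent Gaussian noise of covariance $\sigma^2I$, with density $\varphi_\sigma$, to each input. The transcript $\tau=(y^1,\dots,y^N)$ determines the requested inputs $w^j$ and the output $\tilde\nu$. Since $\Psi_\nu$ is a locally Lipschitz bijection, the area formula shows that $\tau$ has density
\[
\phi(\nu,\tau)=\prod_{j=1}^N\varphi_\sigma\big(\Psi_\nu(y^j)-w^j\big)\det\nabla\Psi_\nu(y^j).
\]
This is a probability density in $\tau$ for every $\nu$ in the larger cube $\Omega=[\frac12,\frac52]^m$.

Outside a null set of $y$ that does not depend on $\nu$, the Jacobian $\nabla\Psi_\nu(y)$ is an affine function of $\nu$ with positive semidefinite coefficients. If $\nu\in[1,2]^m$ and $\|z\|_\infty\le\frac12$, then $\nu\le2(\nu+z)$, so $\det\nabla\Psi_\nu\le2^n\det\nabla\Psi_{\nu+z}$.

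Fix $\tau$, and let $k=\lceil m/2\rceil$. The vectors $\Psi_\nu(y^j)$ are affine in $\nu$ and have $nN\le m/2$ coordinates in total. They are therefore unchanged by translations of $\nu$ along some $k$-dimensional subspace. Let $Z$ be its intersection with $[-\frac12,\frac12]^m$. For $\nu\in[1,2]^m$ and $z\in Z$,
\[
\phi(\nu,\tau)\le2^{nN}\phi(\nu+z,\tau)\le2^k\phi(\nu+z,\tau).
\]
Let $\mathcal B_\tau$ be the set of $\nu\in[1,2]^m$ with $\|\nu-\tilde\nu\|<\sqrt m/100$. By T4, $Z$ has volume at least $1$. Hence
\begin{align*}
\int_{\mathcal B_\tau}\phi(\nu,\tau)\,d\nu
&\le2^k\int_Z\int_{\mathcal B_\tau}\phi(\nu+z,\tau)\,d\nu\,dz\\
&\le2^k\Big(\frac{\sqrt{4\pi e}}{100}\Big)^k\int_\Omega\phi(\nu',\tau)\,d\nu'.
\end{align*}
For the last step, the points $z\in Z$ with $\nu'-z\in\mathcal B_\tau$ lie in a $k$-dimensional ball of radius $\sqrt m/100$. A ball of radius $R$ has volume at most $(2\pi eR^2/k)^{k/2}$. Now integrate over $\tau$. As $\Omega$ has volume $2^m\le4^k$, the success probability is at most $(8\sqrt{4\pi e}/100)^k<1/2$, for every $\sigma>0$.

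It remains to remove the noise. If the rules of the algorithm are continuous, then its output converges to the noiseless output as $\sigma\to0$, because $\Psi_\nu^{-1}$ is continuous. Success is an open condition, so Fatou's lemma gives the bound $1/2$.

For Borel rules, apply Lusin's theorem to each of the $N+1$ rules, under the noiseless distribution of its argument. Extend the resulting continuous restrictions by Tietze's theorem. This gives an algorithm with continuous rules whose noiseless run agrees with the original one with probability arbitrarily close to $1$. The bound follows.
\end{proof}

\begin{rem}
On the complete graph, Lemma~\ref{lem.info} shows that estimating the weights to root-mean-square error below $1/100$, with probability $2/3$, takes more than $(n-1)/4$ experiments. Thus a linear measurement bound, as in \cite{SZ}, holds for positive weights and every admissible coupling.
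\end{rem}

We now choose a graph on which the potential determines the weights.

\begin{proof}[Proof of Theorem~\ref{thm.low}]
Put $\eta=C_0\e\le\frac12$ and $b=\lfloor\frac12\min\{n,Q_G(\eta)\}\rfloor\ge1$. Take $\lfloor n/(2b)\rfloor$ disjoint copies of $K_{b,b}$. Their $m\ge nb/4$ edges carry the unknown weights $\nu\in[1,2]^m$. Add a path with known unit weights through one vertex of each copy and through all leftover vertices. The graph is connected, and we write $E_\nu$ for its potential.

Since $b<Q_G(\eta)$, there are $x>0$ and $\lambda\in[1,1/\eta]$ such that $\chi=G(\lambda x)/G(x)$ satisfies $b\le\chi/(\eta\lambda)^2$. Let $s=\lceil b/\chi\rceil$. Then $1\le s\le b$, and
\begin{equation}\label{eq.s}
\lambda^2s\le\lambda^2+\lambda^2b/\chi\le2/\eta^2 .
\end{equation}

We claim that if $\nu,\nu'\in[1,2]^m$ and $\|\nu-\nu'\|\ge\sqrt m/100$, then
\begin{equation}\label{eq.sep}
|E_\nu(y)-E_{\nu'}(y)|>5\e E_\nu(y)\quad\text{for some }y.
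\end{equation}
On some copy, the $b\times b$ matrix $\Delta$ of differences $\nu-\nu'$ has squared Frobenius norm at least $10^{-4}b^2$. Let $S$ index its $s$ rows of largest norm, and let $\Delta_v$ be column $v$ restricted to $S$. Then $\sum_v\|\Delta_v\|^2\ge10^{-4}sb$ and $\|\Delta_v\|\le\sqrt s$. By T3, there are signs $\xi_u,\xi'_v$ with
\[
\sum_{u\in S}\sum_v\Delta_{uv}\xi_u\xi'_v\ge\tfrac12\sum_v\|\Delta_v\|\ge\tfrac12\,10^{-4}\,b\sqrt s .
\]
Define $y^\pm$ to equal $\xi_u\lambda x$ at $u\in S$, to equal $\pm\xi'_vx$ at the columns $v$ of this copy, and to vanish elsewhere. Put $\Gamma=G((\lambda+1)x)$. Counting the edges at $S$, the other edges of the copy, and at most two path edges gives
\[
E_\nu(y^\pm)\le2sb\Gamma+2b^2G(x)+2\Gamma\le6sb\Gamma,
\]
where we used $bG(x)\le sG(\lambda x)$. Let $D=E_\nu-E_{\nu'}$. Since $G$ is even,
\[
D(y^-)-D(y^+)=\big[\Gamma-G((\lambda-1)x)\big]\sum_{u\in S}\sum_v\Delta_{uv}\xi_u\xi'_v .
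\]
By convexity, the bracket is at least $2\Gamma/(\lambda+1)\ge\Gamma/\lambda$. Using \eqref{eq.s}, one of $y=y^\pm$ therefore satisfies
\[
\frac{|D(y)|}{E_\nu(y)}\ge\frac{10^{-4}}{24\lambda\sqrt s}\ge\frac{200\,\e}{24\sqrt2}>5\e ,
\]
which proves \eqref{eq.sep}.

Now consider an algorithm that returns $\hat A$. Enumerate the rational points of $[1,2]^m$, and let $\tilde\nu$ be the first one of which $\hat A$ is a $2\e$-model, or the first point if there is none. This is a Borel rule. If $\hat A$ is an $\e$-model of $\nu$, then every rational point of the cube close enough to $\nu$ qualifies, and
\[
|E_\nu-E_{\tilde\nu}|\le\e E_\nu+2\e E_{\tilde\nu}\le5\e E_\nu .
\]
By \eqref{eq.sep}, $\|\tilde\nu-\nu\|<\sqrt m/100$. This happens with probability at least $2/3$, so Lemma~\ref{lem.info} gives $N(\e)>m/(2n)\ge b/8$. Finally, $b\ge\frac14\min\{n,Q_G(\eta)\}$.
\end{proof}

\section{Examples}\label{sec.ex}
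We evaluate Corollary~\ref{cor.main} in three cases, with $\e\le1/(2C_0)$.

\subsection{Linear and Saturating Couplings}
If $g$ is concave on $[0,\infty)$, then $G(\lambda x)\le\lambda^2G(x)$ for $\lambda\ge1$, so $p=2$ and $Q_G(\e)=\e^{-2}$. This covers linear coupling, $\tanh x$ and hard saturation. Up to logarithmic factors, all three need $\min\{n,\e^{-2}\}$ experiments.

\subsection{Hardening Springs}
Let $g(x)=x+|x|^{\alpha-2}x$ with $\alpha>2$. Then $p=\alpha$, and taking $\lambda=1/\e$ and $x\to\infty$ in \eqref{eq.Q} gives $Q_G(\e)=\e^{-\alpha}$. Up to logarithmic factors, a network of cubic springs needs $\min\{n,\e^{-4}\}$ experiments.

\subsection{Exponential Couplings}
The law $g(x)=\sinh x$ describes a pair of antiparallel diodes. Here $p=\infty$, so $\Theta(n)$ experiments are needed even at fixed accuracy. Its Taylor approximation $x+x^3/6$ needs only polylogarithmically many at the same accuracy, when $W$ is polynomial in $n$.

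\section{Conclusion}
Under Assumptions~\ref{as.1} and \ref{as.2}, and for small $\e$, the number of steady-state experiments needed to learn the coupling potential is $\min\{n,Q_G(\e)\}$, up to logarithmic factors. For this task, the linear experiment count of \cite{SZ} can be reduced to a polylogarithmic one for doubling couplings, and only by a constant factor for all others. The true power of the logarithm remains open. We have not treated edge-dependent couplings, integrator agents or unmeasured nodes. The lower bound concerns the potential, and the weaker prediction guarantee of Proposition~\ref{prop.pred} might be attainable with fewer experiments.

\appendices
\section{Proofs of Lemmas \ref{lem.dict} and \ref{lem.prod}}\label{app.lin}
\begin{proof}[Proof of Lemma~\ref{lem.dict}]
Suppose we know $X_0\in\mathcal K$ with $\|X-X_0\|\le\alpha\le1$. Initially $X_0=0$ and $\alpha=1$. We show how to halve $\alpha$ using $O(\alpha^{-2}\Lambda^3)$ products. Summing over the successive values of $\alpha>\delta$ then proves the lemma.

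The set $\mathcal T=\{Z\in\mathcal K:\|Z-X_0\|\le\alpha\}$ is compact, convex, and contains $X$. Its elements satisfy $\|Z-X\|\le2\alpha$ and $0\preceq Z\preceq3I$. We choose $Z_1,\dots,Z_h\in\mathcal T$ in turn, where $h=\lceil128\ln2n\rceil$. After $j$ choices, let
\[
R=\frac1{32\alpha}\sum_{i\le j}(Z_i-X),\qquad\Theta=\tr e^R+\tr e^{-R}.
\]
A product with $R$ costs one product with $X$, and $\|R\|=O(\Lambda)$.

Draw $k=O(\alpha^{-2}\Lambda)$ fresh sign vectors, and set
\[
Y_\pm=\frac1k\sum_{l\le k}(e^{\pm R/2}\xi_l)(e^{\pm R/2}\xi_l)^\top .
\]
By T2, with high probability, $b^\top Y_\pm b$ is within a factor $1\pm\alpha/96$ of $b^\top e^{\pm R}b$ for all generators. Taking nonnegative combinations shows that $Y=Y_+-Y_-$ satisfies
\[
|\langle Y-(e^R-e^{-R}),Z\rangle|\le\alpha\Theta/32\quad\text{for all }Z\in\mathcal T.
\]
We compute $e^{\pm R/2}\xi_l$ from $O(\Lambda)$ terms of the Taylor series. This amplifies errors in the products by at most $e^{O(\Lambda)}$. Since $\Theta\ge2$, we can ensure that the computed $Y$ satisfies the same bound with $\alpha\Theta/16$.

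Let $Z_{j+1}$ minimize $\langle Y,Z\rangle$ over $\mathcal T$. As $X\in\mathcal T$,
\[
\langle e^R-e^{-R},Z_{j+1}-X\rangle\le\alpha\Theta/8 .
\]
The increment $D=(Z_{j+1}-X)/(32\alpha)$ has norm at most $1/16$, so $e^{\pm D}\preceq I\pm D+I/256$. By T1, the step multiplies $\Theta$ by at most $1+1/128$. After $h$ steps, $\|R\|\le\ln\Theta\le\ln2n+h/128$. Consequently,
\[
\Big\|\frac1h\sum_{i\le h}Z_i-X\Big\|=\frac{32\alpha\|R\|}h\le\frac\alpha2 .
\]
The number of products is $O(hk\Lambda)=O(\alpha^{-2}\Lambda^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.prod}]
Apply $w=\kappa x$, where $\|x\|=1$. At a vertex where $y_i$ is largest, the coupling term in \eqref{eq.ss} is nonnegative, so $a_i(y_i)\le\kappa$. The same argument at the smallest coordinate gives $\|y\|_\infty\le\max_i|a_i^{-1}(\pm\kappa)|$, which is at most $2W\kappa$ for small $\kappa$. Differentiability at zero now gives $\kappa x=My+o(\kappa)$, uniformly in $x$ and in the admissible $A$. Since $I/W\preceq M\preceq3nWI$, a small enough $\kappa$ proves the first claim.

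For $t\ge0$, let $M_t=(M^{-1}+tI)^{-1}$. For $t>0$ we have $M_t=t^{-1}(I-(I+tM)^{-1})$. The matrix $I+tM$ has nonpositive off-diagonal entries and row sums at least $1$. Its inverse is therefore entrywise nonnegative, with row sums at most $1$. Hence $M_t$, like $M_0=M$, has nonpositive off-diagonal entries and nonnegative row sums. It thus lies in the cone generated by $bb^\top$ with $b=\mathrm e_i$ or $b=\mathrm e_i-\mathrm e_j$.

Suppose we know $P$ with $P/4\preceq M_t\preceq P$. For $t=W$ we can take $P=I/W$. Let $X=P^{-1/2}M_tP^{-1/2}$. One experiment gives a product with $X^{-1}=P^{1/2}(M^{-1}+tI)P^{1/2}$. Also,
\[
X=\tfrac14\sum_{j\ge0}(I-X^{-1}/4)^j,\qquad\|I-X^{-1}/4\|\le\tfrac34 .
\]
So a product with $X$ costs $O(\Lambda)$ experiments, and errors grow by at most $e^{O(\Lambda)}$.

Apply Lemma~\ref{lem.dict} with the vectors $P^{-1/2}b$ and $\delta=1/8$. Then $P'=P^{1/2}(\hat X+I/8)P^{1/2}$ satisfies $M_t\preceq P'\preceq2M_t$. Let $t'=0$ if $t\le1/(3nW)$, and $t'=t/2$ otherwise. In both cases $M_t\preceq M_{t'}\preceq2M_t$, so $2P'$ serves as $P$ for $t'$. We reach $t=0$ after $O(\Lambda)$ stages of $O(\Lambda^4)$ experiments each. The series then gives products with $M$.
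\end{proof}

\section{Proof of Lemma \ref{lem.block}}
\begin{proof}
Translate $y$ so that $c=0$. Let $f=F'$ and $\mathcal V=\sum_{v\in S\cup T}d_vF(y_v)$. The derivative $f'$ exists almost everywhere, is even and nonnegative, and
\[
F(a-b)=F(a)+F(b)-\int_0^a\!\!\int_0^bf'(s-t)\,dt\,ds .
\]
Put $a=y_u$ and $b=y_v$, multiply by $\Delta_{uv}$, and sum. The first two terms contribute at most $\delta\mathcal V\le\eta\mathcal V$ in absolute value.

For $s\ne0$, let $m(s)=d(\{v\in S\cup T:y_v/s>1\})$. Apply the hypothesis to $S'=\{u\in S:y_u/s>1\}$ and $T'=\{v\in T:y_v/t>1\}$. By symmetry in $s$ and $t$, the third term contributes at most
\begin{equation}\label{eq.int}
2\iint_{|s|\le|t|}\min\big\{\delta\sqrt{m(s)m(t)},\,m(t)\big\}f'(s-t)\,ds\,dt .
\end{equation}
We use the identity $\int m(s)f(\kappa|s|)\,ds=\kappa^{-1}\sum_vd_vF(\kappa y_v)$, valid for $\kappa>0$. Let $1\le\lambda\le1/\eta$ and $\alpha=1/\lambda$. Integrating first in $s$,
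\begin{align*}
I_\lambda&:=\iint_{|s|\le\alpha|t|}m(t)f'(s-t)\,ds\,dt\\
&=\int m(t)\big[f((1+\alpha)|t|)-f((1-\alpha)|t|)\big]dt\\
&\le\sum_vd_v\big[F((1+\alpha)y_v)-F((1-\alpha)y_v)\big]\\
&\le\sum_vd_v\,2\alpha|y_v|f(2|y_v|)\le p2^p\,\mathcal V/\lambda .
\end{align*}
Integrating first in $t$, and using the definition of $Q_F$,
\begin{align*}
J_\lambda&:=\iint_{|t|\le2\lambda|s|}m(s)f'(s-t)\,ds\,dt\\
&\le2\int m(s)f(3\lambda|s|)\,ds\\
&\le\frac{3^p}\lambda\sum_vd_vF(\lambda y_v)\le3^p\lambda\eta^2Q_F(\eta)\,\mathcal V .
\end{align*}
By Cauchy--Schwarz, the region $|t|/(2\lambda)<|s|\le|t|/\lambda$ contributes to \eqref{eq.int} at most
\[
2\delta\sqrt{I_\lambda J_\lambda}=O\big(\delta\eta\sqrt{Q_F(\eta)}\big)\,\mathcal V .
\]
There are at most $\log_2(2/\eta)$ powers of two $\lambda$ in $[1,1/\eta]$, so their regions contribute $O(\eta)\mathcal V$ in total. The remaining region lies in $\{|s|\le\eta|t|\}$, and contributes at most $2I_{1/\eta}=O(\eta)\mathcal V$.
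\end{proof}

\section{Proofs of Lemmas \ref{lem.metric} and \ref{lem.ball}}\label{app.dec}
\begin{proof}[Proof of Lemma~\ref{lem.metric}]
Let $\Sigma$ be the set of matrices $\sigma_{uv}=\rho(u,v)^p$, where $\rho$ is a pseudometric. By Minkowski's inequality it is a closed convex cone. For $F\in\F$, the function $F^{1/p}$ is nondecreasing on $[0,\infty)$ and $F(x)^{1/p}/x$ is nonincreasing. Hence $F^{1/p}$ is subadditive, and $(F(y_u-y_v))_{u,v}\in\Sigma$ for every $y$.

Put $Z_u=\sum_ve^{-\sigma_{uv}}\in[1,n]$, and minimize
\[
K\sum_{u<v}H_{uv}\sigma_{uv}+\sum_ud_u\ln Z_u
\]
over $\Sigma$. A minimizer exists, because connectivity makes the sublevel sets compact. Let $\rho$ be its pseudometric. Comparison with $\sigma=0$ gives \eqref{eq.cost}. Write $\pi_{uv}=e^{-\sigma_{uv}}/Z_u$. The derivative in the direction $(F(y_u-y_v))$ is nonnegative, so
\begin{equation}\label{eq.foc}
\sum_{u,v}d_u\pi_{uv}F(y_u-y_v)\le KE^F_H(y).
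\end{equation}

We next show that nearby vertices have overlapping distributions $\pi$. Let $h=\ln2n$. Fix a vertex $o$ of a cluster $\mathcal C$, and let $\mathcal N=\{v\in\V:\sigma_{ov}\le h\}$. Then $\sum_{v\in\mathcal N}\pi_{ov}\ge1-ne^{-h}=\frac12$. For $u\in\mathcal C$ and $v\in\mathcal N$,
\[
\sigma_{uv}-\sigma_{ov}\le p\theta(h^{1/p}+\theta)^{p-1}\le p\theta h(1+\theta)^p\le1 .
\]
Thus $Z_u\ge Z_o/(2e)$, and by symmetry $Z_u\le2eZ_o$. It follows that $\pi_{uv}\ge\pi_{ov}/(2e^2)$ for $v\in\mathcal N$. The terms of \eqref{eq.foc} with $u\in\mathcal C$ therefore add up to at least
\begin{multline*}
\frac1{2e^2}\sum_{v\in\mathcal N}\pi_{ov}\sum_{u\in\mathcal C}d_uF(y_u-y_v)\\
\ge\frac1{4e^2}\min_c\sum_{u\in\mathcal C}d_uF(y_u-c).
\end{multline*}
Summing over the clusters and using $4e^2<30$ proves \eqref{eq.poin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.ball}]
Let $J=\lceil2\gamma^{-1}\ln n\rceil$. Initially all vertices of $U$ are \emph{live}. We form clusters one at a time, keeping every live vertex at distance greater than $r$ from all clusters formed so far.

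Choose a live vertex $o$, and let $n_j$ count the live vertices within distance $2jr$ of it. Since $n_0\ge1$ and $(1+\gamma)^J\ge n$, some $j<J$ has $n_{j+1}\le(1+\gamma)n_j$. Form a cluster from all unassigned vertices within distance $(2j+1)r$ of $o$. Its diameter is at most $4Jr=\theta$.

Move the $n_j$ live vertices within distance $2jr$ into $U'$. Their closed $r$-balls lie in the new cluster. The other live vertices within distance $(2j+2)r$ also cease to be live, and there are at most $\gamma n_j$ of them. The remaining live vertices are farther than $r$ from the new cluster, as required.

When no live vertex remains, make each unassigned vertex a singleton. Then $|U\setminus U'|\le\gamma|U'|\le\gamma|U|$.
\end{proof}

\end{document}
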